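# The Price of Confidence in One-Shot Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that does not know its users' manipulation cost, and can deploy only once, can aim for the minimax risk over an uncertainty set of costs. Existing guarantees for this task either grow with the dimension or use a weaker benchmark, such as the strategic hinge risk. We ask how many samples a linear classifier needs to come within $\epsilon$ of the minimax 0-1 risk itself, with probability $1-\delta$. If the uncertainty set contains the true cost with room $\gamma$ to spare, we show that the answer is dimension-free, with no margin assumption. For the Euclidean cost with unknown scale we determine it up to constants:

$$\Theta\left(\frac1{\epsilon^2}\min\left\{d+\ln\frac1\delta,\ \ \frac{X^2}{\delta^2\,\gamma\,\big(\gamma+\Delta\,\epsilon\ln\frac1\epsilon\big)}\right\}\right).$$

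Here $X$ bounds the features, and the plausible manipulation radii form an interval of length $2\Delta$. In high dimension, confidence therefore costs $\delta^{-2}$ rather than the usual $\ln(1/\delta)$. This price persists for every approximation factor below 2 and disappears at 2.

## 1 Introduction

People who are judged by a classifier have reason to change how they appear to it. Strategic classification (Hardt et al., 2016) models this through a cost of changing one's features, which is usually assumed to be known. A regulator or an admissions office seldom knows that cost, and often cannot discover it by trial and error. Rosenfeld & Rosenfeld (2024) formalized this as *one-shot* strategic classification: the learner specifies a set $\mathcal C$ of plausible costs and commits to one linear classifier.

The natural target is the minimax 0-1 risk $V$ over $\mathcal C$. Their guarantees have a dimension-free statistical error, but they compare the learned classifier with the minimax *regularized hinge* risk, which can be far larger than $V$. VC theory does give $V+\epsilon$, but from a number of samples linear in the dimension. When the cost is known, this dependence is unavoidable, because the task is then ordinary agnostic learning of halfspaces.

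We ask for the sample complexity of competing with $V$ when the cost is unknown. We pay particular attention to the failure probability, since the premise of the one-shot setting is that a failed deployment cannot be repaired.

Uncertainty turns out to have two effects. First, it removes the dimension. Suppose the true cost lies at depth $\gamma$ inside $\mathcal C$. Then minimizing the empirical worst-case risk and adding a random offset to the bias achieves $V+\epsilon$ from $O(X^2/(\gamma\delta\epsilon)^2)$ samples. This holds for every uncertainty set, even if the best classifier has a constant fraction of the population on its boundary.

Second, it makes confidence expensive. In standard PAC learning one can train $\ln(1/\delta)$ candidates and keep the one that validates best. Here, validating a candidate would require the true cost. We prove that no learner avoids the factor $\delta^{-2}$ until its sample is as large as VC theory requires. The factor remains if the target is relaxed to $\alpha V+\epsilon$ with any $\alpha<2$, whereas $2V+\epsilon$ needs only $\ln(1/\delta)$.

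When the cost is Euclidean and only its scale is unknown, our bounds match in all six parameters. The optimal learner shrinks the part of the weight vector that is hard to estimate. This lowers the dual norm, so users can move their scores less and there is more room to randomize. The limit of this trade produces the term $\Delta\epsilon\ln(1/\epsilon)$.

### 1.1 Related work

**Strategic classification with unknown costs.** We use the model of Rosenfeld & Rosenfeld (2024). Levanon & Rosenfeld (2021) earlier experimented with a minimax objective, and Alhanouti et al. (2026) study hinge-loss learning with decision-dependent uncertainty sets. Unknown responses have also been studied with repeated deployments (Ahmadi et al., 2021; Shao et al., 2023). Sample complexity under known costs is treated by Sundaram et al. (2021) and Filmus et al. (2026). We know of no earlier lower bound in this area that is polynomial in $1/\delta$.

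**Margins and tolerance.** Our depth condition is the analogue of tolerance in adversarial learning (Ashtiani et al., 2023). For halfspaces, Diakonikolas et al. (2020) give a tolerant learner that uses $O(X^2/(\gamma\epsilon)^2)$ samples in our notation, and whose confidence can be amplified at logarithmic cost. Their adversary treats each example separately, while ours picks one cost for everyone. The optimal margin error lies between $V$ and $2V$, so margin bounds yield $2V+\epsilon$.

**Randomization.** Our learners draw a classifier before deployment and publish it. Users thus face a deterministic rule, unlike in Braverman & Garg (2020). Randomization also matters in multi-distribution learning (Zhang et al., 2024; Larsen et al., 2024), and random thresholds are a basic tool of replicable learning (Impagliazzo et al., 2022). Our Lemma 4.1 is a localized version of Boedihardjo's (2024) bound on the max-sliced Wasserstein distance, and its proof adapts his chaining argument.

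## 2 Preliminaries

**Notation.** Examples $(x,y)$ are drawn from a distribution $P$ on $\{x\in\mathbb R^d:\|x\|\le X\}\times\{\pm1\}$. Unadorned norms are Euclidean, and $|B|$ is the Lebesgue measure of $B\subset\mathbb R$. A classifier $(\beta,t)$ with $\beta\ne0$ accepts a report $x'$ if $\beta^\top x'\ge t$. Define

$$R(\beta,s):=P(y=1,\ \beta^\top x\le s)+P(y=-1,\ \beta^\top x>s),$$

and let $\hat R$ be its empirical version. We take $\epsilon,\delta\le1/2$ and write $L:=\ln(1/\epsilon)$. The letter $K$ denotes a universal constant that may change between uses.

**Costs as shifts of the threshold.** A cost has the form $c(x,x')=\phi(\|x'-x\|_\Sigma)$, where $\|\cdot\|_\Sigma$ is any fixed norm composed with $\Sigma^{1/2}$. Let $u_*$ be the largest distance worth travelling. A user can raise her score by up to $k_c(\beta):=u_*\|\beta\|_{*,\Sigma}$, where $\|\cdot\|_{*,\Sigma}$ is the dual norm (Rosenfeld & Rosenfeld, 2024, Lemma 2.3). We let users at exactly this limit stay put. The strategic 0-1 risk and the minimax risk are then

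$$R^c(\beta,t):=R\big(\beta,\ t-k_c(\beta)\big),\qquad V:=\inf_{\beta,t}\ \sup_{c\in\mathcal C}R^c(\beta,t).$$

The uncertainty set $\mathcal C$ is a compact convex set of positive definite matrices $\Sigma$. As $c$ ranges over it, $k_c(\beta)$ fills an interval $[k_-(\beta),k_+(\beta)]$.

**Depth.** A cautious designer chooses $\mathcal C$ so that the true cost is not on its edge.

**Definition 2.1.** A cost $c\in\mathcal C$ has *depth* $\gamma$ if $k_-(\beta)+\gamma\le k_c(\beta)\le k_+(\beta)-\gamma$ for all unit vectors $\beta$. We write $\mathcal C_\gamma$ for the set of such costs, and assume $0<\gamma\le X$.

**Unknown scale.** The simplest uncertainty set uses the Euclidean norm and an interval of multiples of the identity. The distance users are willing to move then lies in some interval $[r_0-\Delta,r_0+\Delta]$. Write this distance as $r_0-r$, and absorb the known quantity $r_0\|\beta\|$ into $t$. The risk becomes

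$$R^r(\beta,t)=R(\beta,\ t+r\|\beta\|),\qquad |r|\le\Delta,$$

and depth $\gamma$ means $|r|\le\Delta-\gamma$.

### 2.1 The Sample Complexity of a Single Deployment

A learner knows $\mathcal C$ and the numerical parameters. It receives $n$ independent, unmanipulated examples, may use randomness, and outputs one linear classifier $\hat h$.

**Definition 2.2.** For $\alpha\ge1$, let $n_\alpha$ be the least $n$ for which some learner satisfies
$$\Pr\big[R^c(\hat h)\le\alpha V+\epsilon\big]\ge1-\delta\qquad\text{for every }P\text{ and every }c\in\mathcal C_\gamma.$$

**Theorem 2.3.** *There is a universal $c_0>0$ such that, in the unknown-scale model with $d\ge2$, $5\gamma\le\Delta\le X/4$ and $\epsilon,\delta\le c_0$,*
$$n_1=\Theta\left(\frac1{\epsilon^2}\min\left\{d+\ln\frac1\delta,\ \frac{X^2}{\delta^2\gamma(\gamma+\Delta\epsilon L)}\right\}\right).$$

The lower bound is Theorem 3.1. For the upper bound, every $R^c(\beta,t)$ is the ordinary risk of a halfspace, so VC theory gives the first term of the minimum. The second term is, within a factor of 2, the smaller of the rates in Theorems 4.2(a) and 5.2.

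## 3 Why Confidence Is Expensive

This section works under the assumptions of Theorem 2.3. The proofs are in Appendix A.

**Theorem 3.1.** *The sample complexity $n_1$ is at least a universal constant times the expression in Theorem 2.3.*

**A narrow spike.** Consider the risk of a classifier as a function of its threshold. In our construction this function has a spike of height about $\epsilon$ and width about $\delta\gamma$. The optimal classifier cancels the spike with many weights of size $\delta\gamma$, whose signs are hard to learn. A learner that has not learned them can see the spike, but cannot tell whether the true cost will land on it. A random cost does so with probability above $\delta$.

**Blocking the escape.** The learner could drop these small weights and use the smaller dual norm to move its threshold away from the spike. We prevent this with barriers at distances $\gamma,2\gamma,\dots,m\gamma$. Each barrier turns into a new spike once the norm is small enough for the learner to reach it. The $i$-th barrier needs mass of order $\epsilon m/i$, so there is enough mass for $m\approx1/(\epsilon L)$ barriers. This harmonic sum is the source of the logarithm.

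Rosenfeld & Rosenfeld (2024, Theorem 5.2) bound the risk under all costs simultaneously. The same construction shows that a guarantee of this form cannot be dimension-free once the benchmark is $V$.

**Corollary 3.2.** *A learner that achieves $\sup_{c\in\mathcal C_\gamma}R^c(\hat h)\le V+\epsilon$ with probability at least $4/5$ for every $P$ needs $\Omega(d/\epsilon^2)$ samples.*

One might hope that the factor $\delta^{-2}$ is only the price of competing with $V$ exactly. It is not.

**Theorem 3.3.** *Let $0<\zeta\le1$ and $\epsilon\le\zeta/32$. Then*
$$n_{2-\zeta}=\Omega\left(\zeta\min\left\{\zeta d,\ \frac{X^2}{\delta^2\gamma\Delta}\right\}\right).$$

## 4 Removing the Dimension for Any Uncertainty Set

With fewer than $d$ samples, the empirical risk of a halfspace can be far too optimistic. Our main tool says that, in every direction, this happens only on a short set of thresholds.

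**Lemma 4.1.** *Fix $w>0$ and an orthogonal projection $\Pi$ of rank $j\ge0$, and let $\Pi^\perp:=I-\Pi$. If $n\ge K\big(j+X^2/w^2+\ln\frac1\delta\big)/\epsilon^2$, then with probability at least $1-\delta$ every $\beta$ satisfies*
$$\big|\{s:\ R(\beta,s)>\hat R(\beta,s)+\epsilon\}\big|\ \le\ w\,\|\Pi^\perp\beta\|.$$

A random threshold is unlikely to fall in a short set. The case $\Pi=0$ therefore gives the following.

**Theorem 4.2.** *Let $\mathcal C$ be any uncertainty set, and let $(\hat\beta,\hat t)$ minimize $\max_{c\in\mathcal C}\hat R^c$ subject to $\|\hat\beta\|=1$.*

*(a) Let $n\ge KX^2/(\gamma\delta\epsilon)^2$ and draw $s$ uniformly from $[-\gamma,\gamma]$. For each $c\in\mathcal C_\gamma$, with probability at least $1-\delta$,*
$$R^c(\hat\beta,\hat t+s)\le V+\epsilon.$$

*(b) Let $n\ge K\big(X^2/\gamma^2+\ln\frac1\delta\big)/\epsilon^2$. With probability at least $1-\delta$,*
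$$\sup_{c\in\mathcal C_\gamma}R^c(\hat\beta,\hat t)\le2V+\epsilon.$$

Both results are proved in Appendix B. Part (b) is what one expects from margin bounds. We include it because, together with Theorem 3.3, it places the change from $\delta^{-2}$ to $\ln(1/\delta)$ exactly at $\alpha=2$.

## 5 Reaching the Optimal Rate When the Scale Is Unknown

When $\gamma\ll\Delta\epsilon L$, Theorem 4.2(a) does not match the lower bound. We now close the gap. Assume $\gamma\le\Delta\le X$, and set

$$N:=\frac{X^2}{\delta^2\gamma\Delta\epsilon L},\qquad w:=\frac X{\sqrt N}.$$

A *lottery* $Q$ is a distribution over classifiers $(\beta,t)$. Given $\Pi$, call it *admissible* if, conditionally on $\beta$, the threshold $t$ has a density bounded by $2\delta/(w\|\Pi^\perp\beta\|)$. Any density is allowed when $\Pi^\perp\beta=0$. Weight outside the range of $\Pi$ must thus be paid for with randomness in the threshold.

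> **Algorithm 1: Selecting an admissible lottery**
>
> **Input:** two independent samples of size $n$.
>
> 1. Let $\Pi$ project onto the top $\min\{d,\lceil N\rceil\}$ eigenvectors of $\frac1n\sum_ix_ix_i^\top$, computed from the first sample.
> 2. Using the second sample, find the least $\hat V\in\{0,\frac1n,\dots,1\}$ for which some admissible $Q$ satisfies $Q\big(\hat R^r(\beta,t)>\hat V\big)\le300\delta$ for all $|r|\le\Delta-\gamma$.
> 3. Draw one classifier from that $Q$ and deploy it.

By Lemma 4.1, admissible lotteries do not overfit. The main step is to show that one of them is good.

**Lemma 5.1.** *Let $n\ge N/\epsilon^2$. With probability at least $1-\delta$ over the first sample, there is an admissible lottery $Q^*$, whose weight vectors lie in a subspace of dimension at most two, such that*
$$Q^*\big(R^r(\beta,t)>V+8\epsilon\big)\le300\delta\qquad\text{for all }|r|\le\Delta-\gamma.$$

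**Trading norm for randomness.** Let $\beta^*$ be nearly optimal. If $\Pi^\perp\beta^*$ is short, an offset of size $\gamma$ is already admissible. If it is long, we shrink it, which contracts the interval of thresholds that users can induce. We contract toward a random pivot, chosen away from the places where affected users concentrate. We also draw the amount of shrinkage on a logarithmic scale. A given user is then disturbed at only a few of the $L$ scales, which gains the factor $L$.

**Theorem 5.2.** *If $n\ge KN/\epsilon^2$, then for each $|r|\le\Delta-\gamma$ the output of Algorithm 1 has $R^r\le V+10\epsilon$ with probability at least $1-305\delta$. Consequently,*
$$n_1=O\left(\frac{X^2}{\delta^2\gamma\Delta\,\epsilon^3L}\right).$$

The proofs are in Appendix C.

## 6 Conclusion

We determined the sample complexity of one-shot strategic classification for a Euclidean cost of unknown scale, and gave a dimension-free bound for every uncertainty set. Uncertainty about the cost does the statistical work of a margin, but it makes confidence polynomially expensive.

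Our results concern samples rather than running time, and the learners are not claimed to be efficient. The lower bounds apply to learners that output linear classifiers. Depth is measured in the Euclidean norm, so for $\ell_1$ costs it can itself shrink with the dimension. Exact rates for other uncertainty sets remain open.

## Impact Statement

This work is theoretical. Its guarantees assume rational users who share one cost, fixed before the learner's random draw. Corollary 3.2 shows that the dimension-free $V+\epsilon$ guarantee fails if the cost can adapt to the deployed rule.

## A Proofs of the Lower Bounds

Rescale so that $X=2$, and hence $\Delta\le1/2$. Write $x=(x_0,z)\in\mathbb R\times\mathbb R^{d-1}$. All points below have $|x_0|\le1$ and $\|z\|\le1$. Put
$$\Delta':=\Delta-\gamma\ge4\gamma,\qquad \ell:=200\delta\gamma.$$
We take $c_0$ small enough that $6\ell\le\gamma$.

### A.1 A common frame

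Fix $\rho\in(0,1]$ and let $a:=\Delta\sqrt{1+\rho^2}+\gamma/2$. Each distribution has two *anchors* of mass $3/8$ each: a positive one at $(a,0)$ and a negative one at $(-a,0)$. The remainder, called the *core*, has mass $1/8$ of each label.

Each distribution also comes with a vector $v^*$ of norm $\rho$, such that $x_0+v^{*\top}z$ has the same law on the core's positives as on its negatives. For every $|r|\le\Delta$, the classifier $((1,v^*),0)$ labels both anchors correctly and errs on half of the core. Hence $V\le1/8$.

Call a classifier *centered* if it labels both anchors correctly under both $r=\Delta'$ and $r=-\Delta'$. Its first weight is then positive, so we normalize it to $((1,v),t)$. With $\nu:=\sqrt{1+\|v\|^2}$, being centered implies $|t|+\Delta'\nu\le a$. Also
$$a-\Delta'\nu=\gamma\sqrt{1+\rho^2}+\gamma/2+\Delta'\big(\sqrt{1+\rho^2}-\nu\big).$$
It follows that
$$1\le\nu\le a/\Delta'\le2,\qquad |t|\le2\gamma+\tfrac\Delta2\big(\rho^2-\|v\|^2\big)_+.\tag{1}$$

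Call a centered classifier *exposed* if the set of $s\in[t-4\gamma,t+4\gamma]$ with $R((1,v),s)>\alpha V+\epsilon$ has measure at least $\ell$.

**Lemma A.1.** *Let $\alpha\le2$ and $\epsilon<1/8$, and draw $P$ at random from a finite family of distributions of this form. A learner satisfying Definition 2.2 outputs a centered classifier with probability at least $1-2\delta$, and an exposed one with probability less than $1/8$.*

*Proof.* Misclassifying an anchor gives risk at least $3/8>\alpha V+\epsilon$. Applying the guarantee at $r=\pm\Delta'$ proves the first claim.

For the second, draw $r$ uniformly from $[-4\gamma,4\gamma]$, independently of everything else. All these costs have depth $\gamma$. By (1), the threshold $t+r\nu$ of a centered classifier is uniform on an interval of length at most $16\gamma$ that contains $[t-4\gamma,t+4\gamma]$. An exposed classifier therefore fails with probability at least $\ell/(16\gamma)=12.5\,\delta$. The overall failure probability is at most $\delta$, so $\Pr[\text{exposed}]\le0.08$. ∎

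### A.2 Proof of Theorem 3.1

**The distributions.** Set $\eta:=128\epsilon$ and
$$m:=\left\lfloor\min\left\{\frac\Delta\gamma,\ \frac{10^{-4}}{\epsilon L}\right\}\right\rfloor,\qquad D:=\min\left\{d-1,\ \left\lfloor\frac{m\gamma}{\Delta\ell^2}\right\rfloor\right\},\qquad\rho^2:=D\ell^2.$$
For small $c_0$ we have $m,D\ge1$. Moreover $\rho^2\le m\gamma/\Delta\le1$. Define
$$\Lambda(u):=\frac{(3\ell-|u|)_+}{9\ell^2},\qquad h_i:=\frac{180\,\epsilon m}{|i|},\qquad\psi(u):=\sum_{1\le|i|\le m}h_i\,\Lambda(u-i\gamma).$$
The function $\psi$ is even, and it consists of triangular bumps with disjoint interiors. Its integral is $H=\sum_ih_i\le360\,\epsilon m(1+\ln m)\le0.036$.

Let $J$ be uniform on $\{1,\dots,D\}$, let $\xi$ be a uniform sign, and let $U$ have density $\psi/H$, all independent. For $\sigma\in\{\pm1\}^D$, the core of $P_\sigma$ has four parts.

- *Hidden part:* mass $1/8$ at $(0,\xi e_J)$, with $\mathbb E[y\mid J,\xi]=\eta\xi\sigma_J$.
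- *Spike:* positives of mass $\eta/16$ at $(-\ell,0)$, and negatives of mass $\eta/16$ at $(\ell,0)$.
- *Barriers:* positives of mass $H$ at $(U,\xi e_J)$, and negatives of mass $H$ at $(U+\xi\ell,0)$.
- *Filler:* the remaining mass $1/8-\eta/8-2H\ge0$ at the origin, with fair labels.

Take $v^*=\ell\sigma$. Under the score $x_0+v^{*\top}z$, the hidden part and the spike together put mass $(1+\eta)/32$ of each label at each of $\pm\ell$. Both labels in the barriers have the law of $U+\xi\ell$. So $P_\sigma$ fits the frame of Section A.1.

**The risk of a classifier.** Fix $\beta=(1,v)$. For each part of the core, let $F(s)$ be its positive mass minus its negative mass among scores at most $s$. Then
$$R(\beta,s)\ge\tfrac18+F_{\rm hid}(s)+F_{\rm sp}(s)+F_{\rm bar}(s).\tag{2}$$
Direct computation gives $F_{\rm sp}(s)=8\epsilon\,\mathbf 1\{-\ell\le s<\ell\}$ and
$$F_{\rm hid}(s)=-\frac{8\epsilon}D\sum_{j\le D}\sigma_j\operatorname{sign}(v_j)\,\mathbf 1\{-|v_j|\le s<|v_j|\}\ \ge\ -8\epsilon(1-\omega),$$
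where $\omega$ is the fraction of $j\le D$ with $\sigma_jv_j\le0$.

For the barriers, let $\Psi(s):=\int_{-\infty}^s\psi$ and
$$\Phi_s(q):=\frac{\Psi(s+q)+\Psi(s-q)}2-\Psi(s)=-\frac12\int_0^{|q|}\big(\psi(s-u)-\psi(s+u)\big)\,du.$$
Then $F_{\rm bar}(s)=\frac1D\sum_{j\le D}\Phi_s(v_j)-\Phi_s(\ell)$. Since $\psi$ is even, $F_{\rm bar}$ is odd.

Fix $1\le|i|\le m$ and $s\in[i\gamma+\ell,\,i\gamma+2\ell]$. We claim that
$$\psi(s-u)-\psi(s+u)\le\frac{2uh_i}{9\ell^2}\quad\text{for all }u\ge0,\text{ with equality for }u\le\ell.\tag{3}$$
Equality holds because $\psi$ is linear with slope $-h_i/(9\ell^2)$ on $[s-\ell,s+\ell]$. If $s-u$ lies inside no bump other than the $i$-th, the inequality follows from the Lipschitz constant of that bump. Otherwise $s-u$ lies in bump $i-k$ for some $k\ge1$. Then $u\ge k\gamma-2\ell\ge4k\ell$ and $h_{i-k}\le(1+k)h_i\le2kh_i$. Hence $\psi(s-u)\le2kh_i/(3\ell)\le2uh_i/(9\ell^2)$, which proves (3).

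Integrating (3) gives $\Phi_s(q)\ge-h_iq^2/(18\ell^2)$ for all $q$, and $\Phi_s(\ell)=-h_i/18$. Writing $\theta:=1-\|v\|^2/\rho^2$, we obtain
$$F_{\rm bar}(s)\ge\frac{h_i\theta}{18}\qquad\text{for }s\in[i\gamma+\ell,\ i\gamma+2\ell].\tag{4}$$

**A centered classifier with $\omega\ge1/4$ is exposed.** By (1) and $\Delta\rho^2\le m\gamma$, we have $|t|\le\gamma(2+m\theta_+)$. So there is an integer $i$ with $|i|\le m\theta_+\le m$ and $|t-i\gamma|\le3\gamma$.

- If $i\ne0$, then $\theta\ge|i|/m$. On the interval in (4) we have $F_{\rm bar}\ge10\epsilon$ and $F_{\rm hid}+F_{\rm sp}\ge-8\epsilon$.
- If $i=0$, then $F_{\rm hid}+F_{\rm sp}\ge8\epsilon\omega\ge2\epsilon$ on $(-\ell,\ell)$. The odd function $F_{\rm bar}$ is nonnegative on at least half of this interval.

In both cases (2) gives $R(\beta,s)\ge1/8+2\epsilon>V+\epsilon$ on a set of measure at least $\ell$ within distance $4\gamma$ of $t$.

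**The signs cannot be learned.** We use Assouad's argument. Draw $\sigma$ uniformly and suppose $n\le D/(25\eta^2)$. Distributions that differ only in $\sigma_j$ have Kullback–Leibler divergence
$$\frac\eta{8D}\ln\frac{1+\eta}{1-\eta}\le\frac{\eta^2}{2D}.$$
By Pinsker's inequality, their $n$-fold products are within total variation $1/10$. So the weight that the learner gives to $z_j$ fails to have sign $\sigma_j$ with probability at least $0.45$.

Thus $\mathbb E\,\omega\ge0.45$, and so $\Pr[\omega\ge1/4]\ge1/4$. A successful learner would output an exposed classifier with probability at least $1/4-2\delta\ge1/8$, contradicting Lemma A.1. Therefore
$$n_1=\Omega\left(\frac D{\epsilon^2}\right)=\Omega\left(\frac1{\epsilon^2}\min\left\{d,\ \frac{X^2}{\delta^2\gamma(\gamma+\Delta\epsilon L)}\right\}\right).$$

Finally, put all mass at the origin, with $P(y=1)=1/2\pm\epsilon$. Here $V=1/2-\epsilon$, and the wrong prediction has excess risk $2\epsilon$. Identifying the bias of this coin with error probability $\delta$ takes $\Omega(\ln(1/\delta)/\epsilon^2)$ samples. The two bounds together prove the theorem. ∎

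### A.3 Proof of Corollary 3.2

The construction above, and the proof that a centered classifier with $\omega\ge1/4$ is exposed, used only two properties of $\ell$: that $6\ell\le\gamma$ and that $D\ell^2\le m\gamma/\Delta$. Take $D=d-1$ and any $\ell>0$ small enough for both.

If $n\le D/(25\eta^2)$, then $\omega\ge1/4$ with probability at least $1/4$. In that event the output is either not centered or exposed. In both cases its risk exceeds $V+\epsilon$ for some $|r|\le\Delta'$. ∎

### A.4 Proof of Theorem 3.3

Let
$$M:=\lceil900/\zeta\rceil,\qquad D:=\left\lfloor\min\left\{\frac{d-1}M,\ \frac\gamma{\Delta\ell^2}\right\}\right\rfloor.$$
We may assume $D\ge1$, since otherwise the claimed bound follows from $n_{2-\zeta}\ge1$. Put $\rho^2:=\gamma/\Delta$ and $\lambda:=\rho/\sqrt D$, so that $\ell\le\lambda\le1$.

Arrange $DM$ coordinates into $D$ blocks of size $M$. In each block $j$, choose a secret basis vector $f_j$ uniformly and independently. With $J$ uniform on $\{1,\dots,D\}$, the core consists of positives at $(-\lambda,f_J)$ and negatives at $(\lambda,-f_J)$. The vector $v^*=\lambda\sum_jf_j$ has norm $\rho$ and gives the whole core score $0$, so the frame applies.

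Consider a centered classifier. By (1), $|t|\le3\gamma$ and $\nu\le a/\Delta'\le(1+\rho^2)/(1-\rho^2)$. Since $\rho^2\le1/5$, this gives $\|v\|^2\le7\rho^2$. So at most $28D$ coordinates of $v$ are as large as $\lambda/2$.

Call block $j$ *repaired* if $v^\top f_j\ge\lambda/2$. Both points of an unrepaired block are misclassified at every threshold in $(-\ell/2,\ell/2)$. If at most $\zeta D/4$ blocks are repaired, the risk on this interval is at least
$$\tfrac14-\tfrac\zeta{16}>(2-\zeta)V+\epsilon,$$
and the classifier is exposed.

Now suppose $n\le\zeta D/32$. The sample visits at most $n$ blocks. Given the sample and the output, the secret vector of every other block is still uniform. Hence
$$\mathbb E\big[\mathbf 1\{\text{centered}\}\cdot\#\text{repaired}\big]\le n+28D/M\le\zeta D/16.$$
By Markov's inequality, the output is centered with more than $\zeta D/4$ repaired blocks with probability at most $1/4$. A successful learner would thus output an exposed classifier with probability at least $3/4-2\delta$, contradicting Lemma A.1. So $n_{2-\zeta}>\zeta D/32$. ∎

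## B Proofs for General Uncertainty Sets

We use three standard facts. For (F1) and (F3) see Vershynin (2018, Chapter 8), and for (F2) see Mohri et al. (2018). Distances in $\mathbb R^n$ are measured in the norm $(\frac1n\sum_ia_i^2)^{1/2}$.

**(F1) VC bounds.** With $K(k+\ln\frac1\delta)/\epsilon^2$ samples, all halfspaces in $\mathbb R^k$ satisfy $|R-\hat R|\le\epsilon$ with probability at least $1-\delta$. For $\eta<1$, the $\{0,1\}$-labelings of any $n$ points of $\mathbb R^k$ by halfspaces have an $\eta$-net of size at most $(2/\eta)^{Kk}$.

**(F2) Rademacher bounds.** Consider a class of $[0,M]$-valued functions with Rademacher complexity $\mathfrak R_n$. With probability at least $1-\delta$, every expectation exceeds the corresponding empirical mean by at most $2\mathfrak R_n+M\sqrt{\ln(1/\delta)/(2n)}$. For a fixed $\lambda$-Lipschitz function $g$, the class $\{g(v^\top x):\|v\|\le1\}$ has $\mathfrak R_n\le\lambda X/\sqrt n$.

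**(F3) Talagrand's majorizing measure theorem.** For $T\subset\mathbb R^n$, let
$$\Gamma(T):=\inf\ \sup_{a\in T}\ \sum_{k\ge0}2^{k/2}\operatorname{dist}(a,T_k),$$
where the infimum is over subsets $T_k\subset T$ with $\#T_0=1$ and $\#T_k\le2^{2^k}$. For a standard Gaussian vector $g$, the quantities $\Gamma(T)$ and $n^{-1/2}\,\mathbb E\sup_{a\in T}g^\top a$ agree up to universal factors.

### B.1 Proof of Lemma 4.1

**Reduction to a Gaussian width.** Suppose some $\beta$ violates the conclusion. Then $R(\beta,\cdot)>\hat R(\beta,\cdot)+\epsilon$ on a set $B$ of finite measure $|B|>w\|\Pi^\perp\beta\|$. Scaling $\beta$ and $B$ together, we may assume $|B|=1$ and $\|\Pi^\perp\beta\|\le1/w$.

Let $\mathcal F$ be the class of nondecreasing 1-Lipschitz functions from $\mathbb R$ to $[0,1]$. It contains $f(u):=|B\cap(-\infty,u)|$. Averaging the 0-1 loss over thresholds in $B$ gives the function
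$$(x,y)\mapsto\tfrac12-y\big(f(\beta^\top x)-\tfrac12\big)\in[0,1],$$
whose expectation exceeds its empirical mean by more than $\epsilon$.

Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. By (F2) and (F3), it therefore suffices to show, for any fixed $x_1,\dots,x_n$, that
$$\Gamma(T)\le K\big(\sqrt{j+1}+X/w\big),\qquad T:=\big\{(f(\beta^\top x_i))_i:\ f\in\mathcal F,\ \|\Pi^\perp\beta\|\le1/w\big\}.$$

**The part outside the subspace.** Let $Z:=\{(v^\top x_i)_i:\Pi v=0,\ \|v\|\le1/w\}$. We have
$$\mathbb E\sup_{z\in Z}g^\top z\le\frac1w\,\mathbb E\Big\|\sum_ig_ix_i\Big\|\le\frac{\sqrt nX}w.$$
So (F3) provides sets $Z_k\subset Z$, with $\#Z_k\le2^{2^k}$, such that $\sum_k2^{k/2}\operatorname{dist}(z,Z_k)\le KX/w$ for all $z\in Z$.

**The part inside the subspace.** For $z\in Z$, let
$$T(z):=\{(f(u^\top x_i+z_i))_i:\ f\in\mathcal F,\ u=\Pi u\},$$
so that $T=\bigcup_zT(z)$. Fix $\eta<1$ and let $M=\lceil1/\eta\rceil$. Every $f\in\mathcal F$ is uniformly within $\eta$ of $\frac1M\sum_{l=1}^M\mathbf 1\{f\ge l/M\}$. Since $f$ is monotone, each of these indicators labels the points $(\Pi x_i,z_i)\in\mathbb R^{j+1}$ by a halfspace.

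Approximate the $M$ labelings separately using (F1). This shows that the logarithm of the $\eta$-covering number of $T(z)$ is at most
$$K(j+1)\,\eta^{-1}\ln(2/\eta)\le K(j+1)\,\eta^{-3/2}.$$
Hence $T(z)$ has a subset $T_k(z)$ of size at most $2^{2^k}$ whose covering radius is at most
$$e_k:=\min\big\{1,\ K((j+1)2^{-k})^{2/3}\big\}.$$
Splitting the sum at $2^k=j+1$ gives $\sum_k2^{k/2}e_k\le K\sqrt{j+1}$.

**Combining the two.** Let $T_0$ be any single point of $T$, and let $T_{k+1}:=\bigcup_{z\in Z_k}T_k(z)$. This set has at most $2^{2^{k+1}}$ elements. Because each $f$ is 1-Lipschitz, every $a\in T(z)$ satisfies $\operatorname{dist}(a,T_{k+1})\le\operatorname{dist}(z,Z_k)+e_k$. Also $\operatorname{dist}(a,T_0)\le1$. Summing over $k$ gives the required bound on $\Gamma(T)$. ∎

### B.2 Proof of Theorem 4.2

Fix a classifier whose worst-case risk is at most $V+\epsilon/8$. By (F1) applied to its one-dimensional score, its empirical worst-case risk is at most $V+\epsilon/4$ with probability $1-\delta/4$. In that event $\hat R(\hat\beta,\cdot)\le V+\epsilon/4$ on the whole interval
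$$I:=[\hat t-k_+(\hat\beta),\ \hat t-k_-(\hat\beta)].$$

Apply Lemma 4.1 with $\Pi=0$, accuracy $\epsilon/4$ and failure probability $\delta/4$. Take $w=\delta\gamma$ for part (a) and $w=\gamma/2$ for part (b). The stated sample sizes suffice, where in (a) we use $\ln(1/\delta)\le X^2/(\gamma\delta)^2$. So with probability at least $1-\delta/2$, we have $R(\hat\beta,\cdot)\le V+\epsilon/2$ on $I$ outside an exceptional set of measure at most $w$.

(a) For $c\in\mathcal C_\gamma$, the threshold $\hat t+s-k_c(\hat\beta)$ is uniform on a subinterval of $I$ of length $2\gamma$. It is exceptional with probability at most $\delta/2$.

(b) Choose non-exceptional points $s_1,s_2\in I$ within $\gamma$ of its left and right endpoints. Every $c\in\mathcal C_\gamma$ induces a threshold in $[s_1,s_2]$. False positives decrease with the threshold and false negatives increase with it. Hence
$$R^c(\hat\beta,\hat t)\le R(\hat\beta,s_1)+R(\hat\beta,s_2)\le2V+\epsilon.\qquad∎$$

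## C Proofs for the Optimal Learner

Put $\rho_0:=\sqrt{\gamma/(\Delta\epsilon L)}$. We will use
$$w\rho_0=\delta\gamma,\qquad w/\rho_0=\delta\Delta\epsilon L,\qquad\sqrt\epsilon\,L\le1,\qquad N\ge\delta^{-2}\ge\ln(1/\delta).\tag{5}$$
We also use the Hardy–Littlewood maximal inequality: for a finite measure $\mu$ on $\mathbb R$ and $\lambda>0$,
$$\Big|\Big\{p:\ \sup_{a>0}\frac{\mu([p-a,p+a])}{2a}>\lambda\Big\}\Big|\le\frac{3\mu(\mathbb R)}\lambda.\tag{6}$$

### C.1 Proof of Lemma 5.1

**Directions outside the subspace have small scores.** The empirical second-moment matrix has trace at most $X^2$. So for every unit vector $e$ with $\Pi e=0$, the empirical mean of $(e^\top x)^2$ is at most $X^2/N=w^2$.

The function $u\mapsto\min\{u^2,w^2/\epsilon\}$ is $2w/\sqrt\epsilon$-Lipschitz. We also have $X/\sqrt n\le w\epsilon$ and $\ln(1/\delta)/n\le\epsilon^2$. By (F2), with probability at least $1-\delta$, all such $e$ satisfy
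$$\mathbb E\min\{(e^\top x)^2,\ w^2/\epsilon\}\le w^2+4w^2+w^2=6w^2.\tag{7}$$
Assume this event. Choose a unit vector $\beta^*$ and a threshold $t^*$ with
$$R(\beta^*,t^*+s)\le V+\epsilon\qquad\text{for all }|s|\le\Delta.\tag{8}$$
Let $v:=\Pi^\perp\beta^*$ and $\rho:=\|v\|$.

**The case $\rho\le\rho_0$.** Let $Q^*$ output $(\beta^*,t^*+s)$ with $s$ uniform on $[-\gamma,\gamma]$. Its density is $1/(2\gamma)=\delta/(2w\rho_0)$, so it is admissible. By (8), its risk is at most $V+\epsilon$ for every $|r|\le\Delta-\gamma$. For the rest of the proof, assume $\rho>\rho_0$.

**Choosing the pivots.** For a point $x$, write
$$z:=\beta^{*\top}x-t^*,\qquad b:=2|v^\top x|/\rho^2.$$
Call $x$ *typical* if $|v^\top x|\le\rho w/\sqrt\epsilon$. By (7), atypical points have mass at most $6\epsilon$. By (5), typical points have $b\le2\delta\Delta$.

Define $\mu(A):=\mathbb E[b\,\mathbf 1\{x\text{ typical},\ z\in A\}]$. By (7), Cauchy–Schwarz and (5),
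$$\mu(\mathbb R)\le6w/\rho\le6\delta\Delta\epsilon L.$$
Let $G$ be the set of $p\in[-\Delta,\Delta]$ such that
$$\mu([p-a,p+a])\le36\,\delta\epsilon L\,a\qquad\text{for all }a>0.\tag{9}$$
Applying (6) with $\lambda=18\delta\epsilon L$ shows that $|G|\ge\Delta$.

**The lottery.** Draw $p$ uniformly from $G$. Independently, draw $\kappa\in[\sqrt\epsilon\,\rho^2/2,\ \rho^2/2]$ so that $\ln\kappa$ is uniform. The range of $\ln\kappa$ has length $L/2$.

For $\theta\in[0,1]$,
$$\|\beta^*-\theta v\|^2=1-\rho^2(2\theta-\theta^2)\le1-\rho^2\theta.$$
At $\theta=2\kappa/\rho^2$ the right side equals $1-2\kappa\le(1-\kappa)^2$. So there is a unique $\theta\in[0,2\kappa/\rho^2]$ with $\|\beta^*-\theta v\|=1-\kappa$. Let $Q^*$ output
$$\beta=\beta^*-\theta v,\qquad t=t^*+\kappa p.$$

All these weight vectors lie in the span of $\beta^*$ and $v$. The vector $\beta$ determines $\kappa$. So, by (5), the conditional density of $t$ is at most
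$$\frac1{\kappa\Delta}\le\frac2{\sqrt\epsilon\,\rho\rho_0\Delta}=\frac{2\delta\sqrt\epsilon\,L}{w\rho}\le\frac{2\delta}{w\|\Pi^\perp\beta\|}.$$
Thus $Q^*$ is admissible.

**Its risk.** Fix $r$. The induced threshold is $t+r\|\beta\|=t^*+s$, where
$$s:=(1-\kappa)r+\kappa p\in[-\Delta,\Delta].$$
By (8), $\beta^*$ has risk at most $V+\epsilon$ at this threshold. The scores under $\beta$ and $\beta^*$ differ by $\theta|v^\top x|\le\kappa b$. The two predictions can therefore differ only if
$$|z-s|\le\kappa b.\tag{10}$$

Let $a:=|p-r|$. With probability at least $1-8\delta$ we have $a\ge4\delta\Delta$. Fix such a $p$ and a typical $x$, so that $b\le a/2$. Since $|s-p|=(1-\kappa)a$ and $|s-r|=\kappa a$, condition (10) implies both
$$|z-p|\le a\qquad\text{and}\qquad\kappa(a-b)\le|z-r|\le\kappa(a+b).$$
The second condition confines $\ln\kappa$ to an interval of length $\ln\frac{a+b}{a-b}\le4b/a$. It therefore holds with probability at most $8b/(aL)$.

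By (9), the mass of typical points satisfying (10) has expectation over $\kappa$ at most
$$\frac8{aL}\,\mu([p-a,p+a])\le288\,\delta\epsilon.$$
By Markov's inequality, this mass exceeds $\epsilon$ with probability at most $288\delta$. Adding the atypical points, we get $R^r(\beta,t)\le V+\epsilon+\epsilon+6\epsilon$ with probability at least $1-296\delta$. ∎

### C.2 Proof of Theorem 5.2

Condition on a first sample for which Lemma 5.1 holds, and fix $Q^*$. With probability at least $1-2\delta$, the second sample has two properties.

1. The conclusion of Lemma 4.1 holds for $\Pi$ and $w$. The sample size suffices because $j\le N+1$, $X^2/w^2=N$ and $\ln(1/\delta)\le N$.
2. By (F1), $\hat R\le R+\epsilon$ for all halfspaces whose weight vector lies in the two-dimensional subspace of Lemma 5.1.

By the second property, $Q^*(\hat R^r>V+9\epsilon)\le300\delta$ for all $|r|\le\Delta-\gamma$. Empirical risks are multiples of $1/n$, so $\hat V\le V+9\epsilon$.

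Now fix $r$ and draw $(\beta,t)$ from the selected lottery. With probability at least $1-300\delta$, we have $\hat R^r(\beta,t)\le\hat V$. By the first property and admissibility, $R^r(\beta,t)>\hat R^r(\beta,t)+\epsilon$ with probability at most $2\delta$. Altogether, $R^r(\beta,t)\le V+10\epsilon$ with probability at least $1-305\delta$.

Running the algorithm with $\epsilon/10$ and $\delta/305$ increases $N/\epsilon^2$ by at most a constant factor. This gives the bound on $n_1$. ∎
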